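\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\Sph}{\mathbb S}
\newcommand{\Fcal}{\mathcal F}
\newcommand{\Ecal}{\mathcal E}
\newcommand{\Ncal}{\mathcal N}
\newcommand{\Rcal}{\mathcal R}
\newcommand{\Tcal}{\mathcal T}
\newcommand{\Jcal}{\mathcal J}
\newcommand{\Pcal}{\mathcal P}
\newcommand{\Bop}{\mathsf B}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\id}{Id}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\supp}{supp}

\title{Asymptotic Stability of Rings and Shells\\ for Potential--Interaction Energies}
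\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Low-energy states of interacting particles often concentrate on rings and spherical shells. Their linear stability is well understood, but it gives no immediate control of the nonlinear dynamics: the Wasserstein Hessian has no spectral gap, and other stationary measures can lie arbitrarily close. We prove that linear stability implies asymptotic stability under nonradial perturbations. The result concerns the Wasserstein gradient flow in every dimension $d\ge2$, for radial kernels whose Fourier transform is positive at high frequencies. If the kernel is $C^2$, every absolutely continuous measure that is $W_\infty$-close to a linearly stable union of concentric spheres converges to it in $W_\infty$. The energy gap is $o(1/t)$ when the initial angular entropy is finite, and this exponent is sharp for $C^\infty$ kernels. Convergence and the rate also hold for repulsive singularities $-|x|^\beta$ with $1<\beta<2$, under a bound on the initial angular density. This covers every linearly stable power-law ring in the plane. For $C^2$ kernels, including the Gaussian core model in a harmonic trap, the result extends to gradient descent and yields a particle approximation that is uniform in time.
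\end{abstract}

\section{Introduction}
\label{sec:intro}

Many models of aggregation, and many particle algorithms, move a probability measure $\rho$ on $\R^d$ so as to decrease an energy
\[
 \Fcal(\rho)=\int V\,d\rho+\frac12\iint W(x-y)\,d\rho(x)\,d\rho(y).
\]
When the potential $V$ and the kernel $W$ are radial, simulations started from a random cloud frequently end on a uniform ring or spherical shell. This paper proves that such a state, if linearly stable, attracts the diffuse measures near it.

The question comes from the theory of swarming. Kolokolnikov, Sun, Uminsky, and Bertozzi reduced the linear stability of a ring to a sequence of $2\times2$ eigenvalue problems \cite{KSUB}; see \cite{BKSUV} for the bifurcations and \cite{VUKB} for higher dimensions. The standard examples are the power laws $W=|x|^\alpha/\alpha-|x|^\beta/\beta$. For a range of exponents, the shell is the global minimizer \cite{DLM,FM}.

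The same question arises in optimization over measures. Wan, Gao, Duan, and Sun \cite{WGDS} introduce a Wasserstein trust-region method and prove that its gradient norms tend to zero. For the Gaussian core model in a harmonic trap, their computed states consist of rings, in one case with an atom at the center. They ask how local convergence rates depend on the curvature of the energy at a stationary measure, and how close the iterates for an empirical measure stay to those for its limit. Near a ring, these questions come up already for the gradient flow.

Earlier nonlinear results restrict either the perturbation or the conclusion. Balagu\'e, Carrillo, Laurent, and Raoul prove asymptotic stability of shells under radial perturbations \cite{BCLR}. Von Brecht and McCalla treat small smooth perturbations of a ring within the class of curves, when the eigenvalues of the linearization decay algebraically \cite{VM}. Davies, Lim, and McCann prove Lyapunov stability of minimizing shells. They also observe that a ring cannot attract all nearby measures, because stationary regular polygons accumulate at it \cite[Section~4]{DLM}. Stationary measures with finite support are treated in \cite{FR,Simione}. To our knowledge, convergence to a ring or shell from general nearby densities was open.

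For flows on a closed manifold whose limit has full support, more is known. Chizat et al.\ prove local convergence for Riesz kernels and smooth positive densities \cite{CCCF}. Lin and Rigollet show that entropy is a second Lyapunov functional when a positive-semidefinite kernel commutes with the Laplacian, and they deduce the rate $o(1/t)$ \cite{LR}. Their entropy identity is the starting point of our argument.

Three obstacles arise in $\R^d$. First, the mass collapses onto a hypersurface, so its entropy diverges. We divide the measure into layers and follow the angular Jacobian of each layer, using invariant cones as in the theory of normally hyperbolic manifolds \cite{HPS}. Second, the layers are not spheres, and the kernel need not be positive semidefinite. Linear stability and a compactness argument allow the resulting errors to be absorbed by the energy dissipation, however fast the eigenvalues decay. Third, a singular kernel loses the contraction toward the shell wherever mass concentrates. We exclude this by a Riccati inequality along each trajectory, a nonlocal analogue of the equation $\dot\rho=-\rho^2$ for Newtonian repulsion \cite{BLL}.

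We work with radial kernels whose Fourier transform is positive at high frequencies and that are either $C^2$ or have a singularity $-|x|^\beta$, $1<\beta<2$. The results are the following.

\begin{itemize}[leftmargin=1.6em]
\item \textbf{Linear stability implies asymptotic stability.}
Let $\rho_*$ be a linearly stable measure carried by finitely many concentric spheres. For $C^2$ kernels, it attracts every absolutely continuous measure in a $W_\infty$-neighborhood. For singular kernels, it attracts nearby measures with a prescribed bound on the angular density. The initial density need not be smooth or positive (Theorem~\ref{thm:main}).

\item \textbf{A rate with a sharp exponent.}
The energy gap is $o(1/t)$ for data of finite angular entropy. For every $C^\infty$ kernel in the class, there are such data for which it is not $O(t^{-1-\gamma})$ for any $\gamma>0$ (Proposition~\ref{prop:sharp}).

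\item \textbf{Gradient steps and particles.}
For $C^2$ kernels, the same conclusions hold for gradient descent, and empirical measures follow the limiting dynamics uniformly in time (Corollaries~\ref{cor:steps} and~\ref{cor:particles}).

\item \textbf{The standard models.}
The theorem applies to all linearly stable power-law rings in the plane, to an explicit range of power-law shells in higher dimensions, and to the trapped Gaussian core model (Corollaries~\ref{cor:power} and~\ref{cor:gauss}).
\end{itemize}

Section~\ref{sec:setting} defines the flow, linear stability, and the initial measures. Section~\ref{sec:local} proves the convergence results, Section~\ref{sec:examples} treats the examples, and Section~\ref{sec:conclusion} lists open questions. The appendices contain the local existence theory and a lemma on $W_\infty$.

\section{The gradient flow near a shell state}
\label{sec:setting}

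\subsection{Problem}

Let $d\ge2$. We write $\|v\|_\rho$ for the norm in $L^2(\rho)$ and $W_p$ for the Wasserstein distances.

\begin{assumption}[Radial potential--interaction class]
\label{ass}
The functions $V$ and $W$ are radial, and $V\in C^2$ has a bounded Hessian. The kernel $W$ is integrable, and $\widehat W(\xi)>0$ for all sufficiently large $|\xi|$. There are $c_0\ge0$ and $\beta\in(1,2)$ such that $W+c_0|x|^\beta/\beta$ is $C^2$ with a bounded Hessian.
\end{assumption}

We call $W$ \emph{regular} if $c_0=0$ and \emph{singular} otherwise. All measures below stay in a fixed ball, so a kernel that grows at infinity may be cut off at large distances. Put
\[
 U_\rho=V+W*\rho,\qquad g_\rho=\nabla U_\rho,\qquad \Lambda(x)=c_0|x|^{\beta-2}.
\]
A compactly supported probability measure is \emph{admissible} if either $c_0=0$ or $\sup_{x,r}r^{1-d}\rho(B_r(x))<\infty$. In that case $U_\rho\in C^2$, because $|\nabla^2W|\le C(1+\Lambda)$ and $2-\beta<d-1$.

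The Wasserstein gradient flow and its energy identity are
\begin{equation}
\label{eq:flow}
 \partial_t\rho_t=\dv(\rho_t\,g_{\rho_t}),\qquad \frac d{dt}\Fcal(\rho_t)=-\|g_{\rho_t}\|_{\rho_t}^2 .
\end{equation}
By a solution we mean $\rho_t=(\Phi_t)_\#\rho_0$, where $\Phi_t$ is the $C^1$ flow of $-g_{\rho_t}$. For admissible $\rho_0$, it exists and is unique as long as $\nabla^2U_{\rho_t}$ stays bounded (Appendix~\ref{app:existence}). If $V=0$, the center of mass is conserved, and \emph{all probability measures are then assumed to be centered at the origin}.

\subsection{Preliminaries}

Let $\sigma_R$ be the uniform probability measure on $\{|x|=R\}$, with $\sigma_0=\delta_0$. Write $\sigma=\sigma_1$, $\Sph=\{|x|=1\}$, and $x=r\theta$ with $\theta\in\Sph$. A \emph{shell state} is a probability measure
\[
 \rho_*=\sum_{j}w_j\sigma_{R_j}
\]
with finitely many distinct radii and positive weights, such that $U_*:=U_{\rho_*}$ has zero gradient on $\supp\rho_*$. The radius $0$ is allowed for regular kernels only.

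Let $\lambda_j=\partial_r^2U_*(R_j)$. The Hessian of $U_*$ is $\lambda_j\,\theta\otimes\theta$ on a sphere of radius $R_j>0$, and $\lambda_j\id$ at the origin if $R_j=0$. The second variation of $\Fcal$ along $(\id+tv)_\#\rho_*$ is
\begin{equation}
\label{eq:second}
 \langle v,\Bop v\rangle=\int v\cdot\nabla^2U_*\,v\,d\rho_*-\iint v(x)\cdot\nabla^2W(x-y)\,v(y)\,d\rho_*(x)\,d\rho_*(y).
\end{equation}

\begin{definition}[Linear stability]
\label{def:stable}
A shell state is \emph{linearly stable} if
\begin{enumerate}[label=(S\arabic*),leftmargin=3em]
\item $\lambda_*:=\min_j\lambda_j>0$;
\item $\langle v,\Bop v\rangle>0$ for every smooth field $v$ with $\dv(v\rho_*)\ne0$. If $V=0$, this is required only when $\int v\,d\rho_*=0$.
\end{enumerate}
\end{definition}

Condition (S1) excludes the fattening instability of \cite{BCLR}. Condition (S2) is the mode-by-mode stability of \cite{KSUB,VUKB}, apart from the neutral fields that relabel particles or, when $V=0$, translate the measure.

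\subsection{Initial measures}

Because of the stationary polygons, the initial measure must have some regularity in the angular variable.

\begin{definition}[Layered measures]
A measure $\rho_0$ is \emph{$\delta$-layered} if $W_\infty(\rho_0,\rho_*)\le\delta$ and the following holds for every $R_j>0$. The part of $\rho_0$ near the $j$th sphere is $w_j$ times the image of a probability measure $f_j(y,\theta)\,\nu_j(dy)\,\sigma(d\theta)$ under a measurable map $(y,\theta)\mapsto r_y(\theta)\theta$. Here $\nu_j$ is a probability measure on a set of labels, and
\[
 r_y\in C^1(\Sph),\qquad |r_y-R_j|\le\delta,\qquad|\nabla_\theta r_y|\le\delta .
\]
The graphs of the $r_y$, and their images under $\Phi_t$, are the \emph{layers}. The $f_j$ are the \emph{angular densities}, and $\Ent(\rho_0)=\sum_jw_j\iint f_j\log f_j\,d\nu_j\,d\sigma$ is the \emph{angular entropy}.
\end{definition}

Every absolutely continuous $\rho_0$ with $W_\infty(\rho_0,\rho_*)\le\delta$ is $\delta$-layered. The layers are concentric spheres, and $f_j$ is the ratio of the density to its spherical average. If the density is bounded, then $\Ent(\rho_0)<\infty$. A measure with a density on a single perturbed sphere is also layered.

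\begin{remark}[Necessity of the curvature condition]
Suppose that $\langle v,\Bop v\rangle<0$ for some smooth $v$. This happens whenever some $\lambda_j<0$ with $R_j>0$, since the last form in \eqref{eq:second} is compact. For small $t\neq0$, the layered measure $(\id+tv)_\#\rho_*$ has lower energy than $\rho_*$, so its flow cannot converge to $\rho_*$.
\end{remark}

\section{Local convergence}
\label{sec:local}

Throughout this section, Assumption~\ref{ass} holds and $\rho_*$ is a linearly stable shell state. Constants $c,C>0$ depend only on $V$, $W$, and $\rho_*$ unless stated otherwise. We first convert linear stability into inequalities for nearby measures. We then show that the flow stays where these inequalities hold, and finally combine them with a bound on the angular Jacobians.

\subsection{Preparatory estimates}

Choose a radial function $G$ with $0\le\widehat G\in C_c^\infty$ such that $K:=W+G$ satisfies $\widehat K>0$ everywhere. Since $K$ is continuous, $\widehat K$ is integrable. For $H\in\{K,W,G\}$ put
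\[
 \langle m,m'\rangle_H=(2\pi)^{-d}\int\widehat H\,\widehat m\,\overline{\widehat{m'}}\,d\xi .
\]
We identify $m$ with $\widehat m$. The three forms are then bounded on $L^2(\widehat K\,d\xi)$, because $|\widehat W|+\widehat G\le C\widehat K$. On probability measures in a fixed ball, $\|\cdot\|_K$ is weakly continuous and separates points, so it metrizes weak convergence. For admissible $\rho$, define
\[
 D(\rho)=W_\infty(\rho,\rho_*)+\|\Lambda*\rho-\Lambda*\rho_*\|_\infty .
\]
The second term vanishes for regular kernels. Let $\chi_\eta$ be a continuous cutoff with $\mathbf 1_{B_\eta}\le\chi_\eta\le\mathbf 1_{B_{2\eta}}$.

\begin{lemma}[Uniform control of the interaction term]
\label{lem:trace}
\leavevmode
\begin{enumerate}[label=(\arabic*),leftmargin=2em]
\item If $D(\rho)\le1$ and $v\in L^2(\rho;\R^d)$, then $\|\dv(v\rho)\|_K\le C\|v\|_\rho$. If $m$ is a compactly supported signed measure, or $m=\dv(v'\rho)$ with $v'$ smooth, then
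\begin{equation}
\label{eq:pairing}
 \int v\cdot\nabla(W*m)\,d\rho=-\langle\dv(v\rho),m\rangle_W,\qquad \|\nabla(W*m)\|_\rho\le C\|m\|_K .
\end{equation}
\item If $D(\rho_k)\to0$, then $U_{\rho_k}\to U_*$ in $C^2_{\rm loc}$, and
\begin{equation}
\label{eq:tail}
 \lim_{A\to\infty}\ \limsup_{k\to\infty}\ \sup_{\|v\|_{\rho_k}\le1}\int_{|\xi|>A}\widehat K\,\bigl|\widehat{\dv(v\rho_k)}\bigr|^2d\xi=0 .
\end{equation}
Consequently, if the $m_k$ are as in (1), $\|m_k\|_K$ is bounded, and $\widehat m_k\to0$ locally uniformly, then $\|\nabla(W*m_k)\|_{\rho_k}\to0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\varphi_A$ be the Gaussian with $\widehat\varphi_A=e^{-|\xi|^2/A^2}$. By scaling, $\Lambda*\varphi_A\le C\Lambda$, so $|\nabla^2K*\varphi_A|\le C(1+\Lambda)$. The identity
\[
 \|\dv(v\rho)\|_K^2=-\iint v(x)\cdot\nabla^2K(x-y)\,v(y)\,d\rho(x)\,d\rho(y)
\]
holds for $K*\varphi_A$ by Fourier inversion. It passes to the limit $A\to\infty$ by monotone convergence on the left and dominated convergence on the right. Since $\Lambda*\rho$ is bounded, Schur's test gives the first assertion. The same mollification proves the identity in \eqref{eq:pairing}, and the inequality follows by duality.

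For (2), the function $(1-\chi_\eta)\Lambda$ is uniformly continuous, so its convolutions with $\rho_k$ converge uniformly. Subtracting them from $\Lambda*\rho_k$ gives
\begin{equation}
\label{eq:ui}
 \lim_k\|(\chi_\eta\Lambda)*\rho_k\|_\infty=\|(\chi_\eta\Lambda)*\rho_*\|_\infty\le C\eta^{d+\beta-3}.
\end{equation}
The exponent is positive, and the convergence in $C^2_{\rm loc}$ follows.

The Fourier transform of $K-K*\varphi_A$ is nonnegative, and it is at least $\widehat K/2$ for $|\xi|>A$. The Hessian of this kernel is a sum of two terms. As $A\to\infty$, the first tends to zero locally uniformly. The second is bounded by $C\Lambda$ and tends to zero locally uniformly away from the origin. Schur's test and \eqref{eq:ui} now give \eqref{eq:tail}. For the last assertion, split the pairing in \eqref{eq:pairing} at $|\xi|=A$.
\end{proof}

\subsection{Curvature inequalities}

For $x$ near $\supp\rho_*$, let $x^\flat$ be the nearest point of $\supp\rho_*$. Put $h(x)=x-x^\flat$, and let $\lambda(x)=\lambda_j$ near the $j$th sphere. If $W_\infty(\rho,\rho_*)$ is small, then $\rho$ has mass $w_j$ near that sphere. With $\mu=\rho-\rho_*$, the energy gap is therefore
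\begin{equation}
\label{eq:gap}
 \Ecal(\rho):=\Fcal(\rho)-\Fcal(\rho_*)=\int\bigl(U_*(x)-U_*(x^\flat)\bigr)\,d\rho+\tfrac12\|\mu\|_K^2-\tfrac12\|\mu\|_G^2 .
\end{equation}
As $h\to0$, we have $U_*(x)-U_*(x^\flat)=\frac12\lambda|h|^2+o(|h|^2)$ and $\nabla U_*=\lambda h+o(|h|)$.

Let $\Omega$ be the vector of rotation generators $x_i\partial_l-x_l\partial_i$, $i<l$. Squared norms of $\Omega\rho$ and $\Omega U$ are summed over the components. The squares of the generators add up to the spherical Laplacian $\Delta_\theta$. Since $V$ and $W$ are radial, $\Omega U_\rho=W*\Omega\rho$. The rotation fields are divergence free, so \eqref{eq:pairing} gives
\begin{equation}
\label{eq:casimir}
 -\int\Delta_\theta U_\rho\,d\rho=\|\Omega\rho\|_K^2-\|\Omega\rho\|_G^2 .
\end{equation}
Define a main term and a remainder by
\[
 \Ncal(\rho)=\|h\|_\rho^2+\|\Omega\rho\|_K^2,\qquad
 \Rcal(\rho)=\|h\|_\rho^2+\|\nabla\Omega U_\rho\|_\rho^2+\|\Omega\rho\|_G^2 .
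\]
When $D(\rho)$ is small,
\begin{equation}
\label{eq:basic}
 \Rcal(\rho)\le C\Ncal(\rho),\qquad\|\mu\|_K^2\le C\Ncal(\rho).
\end{equation}
The first bound follows from \eqref{eq:pairing}. For the second, let $\bar\rho$ be the rotational average of $\rho$. The Poincar\'e inequality on the spheres $|\xi|=\text{const}$ gives $\|\rho-\bar\rho\|_K\le\|\Omega\rho\|_K$. Schur's test bounds the $K$-norm of $\partial_r\sigma_r=-\dv(\theta\sigma_r)$ for $r$ near the $R_j$, so $\|\bar\rho-\rho_*\|_K\le C\|h\|_\rho$.

The next lemma is the only place where (S2) is used.

\begin{lemma}[Vanishing of the low frequencies]
\label{lem:compact}
Let $D(\rho_k)\to0$ and $\mu_k=\rho_k-\rho_*$, and let $e_k>0$ satisfy $\|h\|_{\rho_k}+\|\mu_k\|_K\le Ce_k$. Suppose that either $\limsup_k\Ecal(\rho_k)/e_k^2\le0$ or $\|g_{\rho_k}\|_{\rho_k}/e_k\to0$. Then, along a subsequence, $\widehat\mu_k/e_k\to0$ in $C^1_{\rm loc}$.
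\end{lemma}

\begin{proof}
\emph{Existence of a limit.} We pass to subsequences without relabeling. The vector measures $h\rho_k/e_k$ converge weakly to $n\rho_*$, where $n\in L^2(\rho_*;\R^d)$ is normal to each sphere and
\begin{equation}
\label{eq:lsc}
 \int\lambda|n|^2d\rho_*\le\liminf_ke_k^{-2}\int\lambda|h|^2d\rho_k ;
\end{equation}
see \cite[Theorem~5.4.4]{AGS}. Let $\rho_k^\flat$ be the image of $\rho_k$ under $x\mapsto x^\flat$. Since $\int|h|^2d\rho_k/e_k\to0$, Taylor's formula shows that the Fourier transform of $(\rho_k-\rho_k^\flat)/e_k$ converges in $C^1_{\rm loc}$ to that of $-\dv(n\rho_*)$.

The remaining part $\zeta_k=(\rho_k^\flat-\rho_*)/e_k$ is carried by the spheres of positive radius and has zero mass on each. Its Fourier transform is bounded in $L^2_{\rm loc}$, because $\widehat K$ is positive and continuous. It also solves the elliptic equation $\prod_j(\Delta+R_j^2)\widehat\zeta_k=0$. By interior regularity, $\widehat\zeta_k$ converges in $C^1_{\rm loc}$. Hence $\widehat\mu_k/e_k$ converges to some $\widehat m$, both in $C^1_{\rm loc}$ and weakly in $L^2(\widehat K\,d\xi)$.

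\emph{Spherical harmonics.} A subscript $\ell$ denotes projection onto the spherical harmonics of degree $\ell$ in the angular variable. This projection commutes with the Fourier transform, and different degrees are orthogonal for the three forms. The measures $(\zeta_k)_\ell$ lie in a finite-dimensional space, so they converge. Their limit has a smooth density of mean zero on each sphere, and thus equals $-\dv(t_\ell\rho_*)$ for a smooth tangential field $t_\ell$. Let $n_\ell$ be obtained by projecting the scalar $n\cdot\theta$ on each sphere, with the value of $n$ at an atom assigned to $\ell=1$. Then
\[
 m_\ell=-\dv(v_\ell\rho_*),\qquad v_\ell=n_\ell+t_\ell ,
\]
and we extend $v_\ell$ smoothly to $\R^d$. If $V=0$, centering gives $\nabla\widehat m(0)=0$, so $\int v_\ell\,d\rho_*=0$. By \eqref{eq:second} and \eqref{eq:pairing},
\[
 q_\ell:=\langle v_\ell,\Bop v_\ell\rangle=\int\lambda|n_\ell|^2d\rho_*+\langle m_\ell,m_\ell\rangle_W .
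\]
Linear stability gives $q_\ell\ge0$, with equality only if $m_\ell=0$. It remains to show that every $q_\ell$ vanishes.

\emph{The two cases.} In the first case, divide \eqref{eq:gap} by $e_k^2$. The $K$-term is weakly lower semicontinuous, and the $G$-term converges because $\widehat G$ has compact support. With \eqref{eq:lsc}, this gives $\sum_\ell q_\ell\le0$.

In the second case, \eqref{eq:tail} and locally uniform convergence of the Fourier transforms show that $\dv(v_\ell\rho_k)\to\dv(v_\ell\rho_*)$ in the $K$-norm. Therefore
\[
 0=\lim_k\frac1{e_k}\int v_\ell\cdot g_{\rho_k}\,d\rho_k
 =\lim_k\frac1{e_k}\Bigl(\int v_\ell\cdot\nabla U_*\,d\rho_k-\langle\dv(v_\ell\rho_k),\mu_k\rangle_W\Bigr)=q_\ell .\qedhere
\]
\end{proof}

\begin{proposition}[Curvature inequalities]
\label{prop:curv}
There is $\tau_0>0$ such that $D(\rho)\le\tau_0$ implies
\begin{equation}
\label{eq:coercive}
 c\bigl(\|h\|_\rho^2+\|\rho-\rho_*\|_K^2\bigr)\le\Ecal(\rho)\le C\Ncal(\rho).
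\end{equation}
For every $\varepsilon>0$ there are $\tau_\varepsilon,C_\varepsilon>0$ such that $D(\rho)\le\tau_\varepsilon$ implies
\begin{equation}
\label{eq:absorb}
 \Rcal(\rho)\le\varepsilon\,\Ncal(\rho)+C_\varepsilon\|g_\rho\|_\rho^2 .
\end{equation}
\end{proposition}

\begin{proof}
The upper bound in \eqref{eq:coercive} follows from \eqref{eq:gap} and \eqref{eq:basic}. If the lower bound fails, there are $\rho_k$ with $D(\rho_k)\to0$ and $\Ecal(\rho_k)<e_k^2/k$, where $e_k^2=\|h\|_{\rho_k}^2+\|\mu_k\|_K^2>0$. Lemma~\ref{lem:compact} gives $\|\mu_k\|_G=o(e_k)$ along a subsequence. Then \eqref{eq:gap} and (S1) give $\Ecal(\rho_k)\ge ce_k^2$, a contradiction.

If \eqref{eq:absorb} fails, there are $\rho_k$ with $D(\rho_k)\to0$ and $\Rcal(\rho_k)>\varepsilon e_k^2+k\|g_{\rho_k}\|_{\rho_k}^2$, where now $e_k^2=\Ncal(\rho_k)$. By \eqref{eq:basic}, $e_k>0$ and $\|g_{\rho_k}\|_{\rho_k}=o(e_k)$. By Lemma~\ref{lem:compact}, the Fourier transforms of $\mu_k/e_k$ and of $\Omega\rho_k/e_k=\Omega\mu_k/e_k$ tend to zero locally uniformly along a subsequence. Thus $\|\Omega\rho_k\|_G=o(e_k)$, and Lemma~\ref{lem:trace}(2) gives
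\[
 \|\nabla\Omega U_{\rho_k}\|_{\rho_k}+\|\nabla(W*\mu_k)\|_{\rho_k}=o(e_k).
\]
Finally, $\nabla U_*=g_{\rho_k}-\nabla(W*\mu_k)$ and (S1) give $\|h\|_{\rho_k}=o(e_k)$. Hence $\Rcal(\rho_k)=o(e_k^2)$, a contradiction.
\end{proof}

\subsection{Confinement near the shell state}

Write $U_t=U_{\rho_t}$ and $g_t=\nabla U_t$, and let $\Tcal_\tau=\{|h|\le\tau\}$ be the tube around $\supp\rho_*$.

\begin{lemma}[Trapping]
\label{lem:trap}
For every small $\tau>0$ there is $\delta\in(0,\tau)$ with the following property. If $W_\infty(\rho_0,\rho_*)\le\delta$ and $D(\rho_t)\le\tau_0$ on $[0,T)$, then on this interval $\Tcal_\tau$ is forward invariant and $W_\infty(\rho_t,\rho_*)\le2\tau$. If moreover $T=\infty$ and $\Ecal(\rho_t)\to0$, then $W_\infty(\rho_t,\rho_*)\to0$.
\end{lemma}

\begin{proof}
By \eqref{eq:coercive}, $c\|\rho_t-\rho_*\|_K^2\le\Ecal(\rho_t)\le\Ecal(\rho_0)\le C\delta$. Thus $\rho_t\to\rho_*$ weakly as $\delta\to0$, uniformly in $t$. Since $\nabla W$ is continuous, $g_t\to\nabla U_*$ uniformly on $\Tcal_\tau$. Trajectories in $\Tcal_\tau$ satisfy
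\begin{equation}
\label{eq:hdecay}
 \frac d{dt}|h|\le-\frac{\lambda_*}2|h|+\sup_{\Tcal_\tau}|g_t-\nabla U_*| ,
\end{equation}
so the tube is invariant for small $\delta$, and $W_\infty(\rho_t,\rho_t^\flat)\le\tau$. The projection $\rho_t^\flat$ is weakly close to $\rho_*$ and has the same mass on each sphere. Lemma~\ref{lem:winf} gives $W_\infty(\rho_t^\flat,\rho_*)\le\tau$. If $\Ecal(\rho_t)\to0$, the same arguments show that both distances tend to zero as $t\to\infty$.
\end{proof}

Near a sphere of positive radius, the trajectories solve
\[
 \dot r=a:=-\partial_rU_t,\qquad\dot\theta=b:=-r^{-2}\nabla_\theta U_t .
\]

\begin{lemma}[Invariant cones]
\label{lem:cone}
Let $\varepsilon$ be small, and let $\rho_0$ be $\delta$-layered with $\delta\le\min(\tau,\varepsilon)$. Suppose that, on $[0,T)$, the tube $\Tcal_\tau$ is forward invariant and its component around a sphere $R_j>0$ satisfies
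\begin{equation}
\label{eq:hyperbolic}
 |\partial_ra+\lambda_j|+|\nabla_\theta a|+|b|+|\partial_rb|+|\nabla_\theta b|\le\varepsilon .
\end{equation}
Then any two trajectories $r\theta$ and $r'\theta'$ that start within distance $\delta$ of this sphere satisfy
\begin{equation}
\label{eq:cone}
 |r-r'|\le C_1\varepsilon|\theta-\theta'|+2\delta e^{-\lambda_*t/3}.
\end{equation}
The last term can be omitted if they belong to the same layer.
\end{lemma}

\begin{proof}
Put $u=|r-r'|$ and $\psi=|\theta-\theta'|$. By \eqref{eq:hyperbolic}, $\dot u\le-\lambda_*u/2+C\varepsilon\psi$ and $|\dot\psi|\le C\varepsilon(u+\psi)$ almost everywhere. Let $C_1=\max(2,3(C+1)/\lambda_*)$. For small $\varepsilon$, the function $z=u-C_1\varepsilon\psi$ satisfies $\dot z\le-\lambda_*z/3$. Initially $z\le2\delta$, and $z\le0$ for two points of one layer.
\end{proof}

For singular kernels, the energy does not control the second term of $D$. The next result controls it dynamically. Since $|x|^\beta$ is convex, nearby mass pushes every close pair of particles apart, and this effect grows with the concentration.

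\begin{proposition}[Absence of concentration]
\label{prop:confine}
For every $\tau>0$ and $M\ge1$ there are $0<\delta<\tau'\le\tau$ with the following property. Let $W_\infty(\rho_0,\rho_*)\le\delta$. If $W$ is singular, assume also that $\rho_0$ is $\delta$-layered with all $f_j\le M$. Then the solution is global, $\Tcal_{\tau'}$ is forward invariant, and $D(\rho_t)\le\tau$ for all $t\ge0$.
\end{proposition}

\begin{proof}
For regular kernels, this follows from Lemma~\ref{lem:trap} and continuity in time. Let $c_0>0$. Constants below do not depend on $M$ or on the small parameters, which are chosen in the order $\varepsilon,\eta,\tau',\delta$.

\emph{Splitting the Hessian.} Choose $\eta<\varepsilon$ such that $M\eta^{d+\beta-3}\le\varepsilon$ and $|\nabla^2U_*-\lambda\,\theta\otimes\theta|\le\varepsilon$ on $\Tcal_{2\eta}$. Set
\[
 s_t=(\chi_\eta\Lambda)*\rho_t,\qquad\Sigma_t=\bigl(c_0\chi_\eta\nabla^2(|x|^\beta/\beta)\bigr)*\rho_t .
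\]
Then $(\beta-1)s_t\id\le\Sigma_t\le s_t\id$. The matrix $\nabla^2U_t+\Sigma_t$ depends on $\rho_t$ through a continuous kernel. By the bound for $\rho_*$ in \eqref{eq:ui}, we can therefore choose $\tau'<\eta/3$ such that $W_\infty(\rho_t,\rho_*)\le3\tau'$ implies $D(\rho_t)\le\|s_t\|_\infty+C\varepsilon$ and
\begin{equation}
\label{eq:split}
 \nabla^2U_t=\lambda\,\theta\otimes\theta-\Sigma_t+O(\varepsilon),\qquad|g_t|\le C\varepsilon\qquad\text{on }\Tcal_{2\eta}.
\end{equation}

Since $\rho_0(B_r(x))\le CMr^{d-1}$, the measure $\rho_0$ is admissible and $s_0\le C\varepsilon$. Let $[0,T)$ be the maximal interval on which the solution exists and
\begin{equation}
\label{eq:boot}
 \|s_t\|_\infty<\sqrt\varepsilon,\qquad W_\infty(\rho_t,\rho_*)<3\tau' .
\end{equation}
There $D(\rho_t)\le C\sqrt\varepsilon\le\min(\tau,\tau_0)$. By Lemma~\ref{lem:trap}, $\Tcal_{\tau'}$ is invariant and the second bound improves to $2\tau'$. We will show that $s_t\le C\varepsilon$. Continuity and the continuation criterion then give $T=\infty$.

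\emph{Distances between particles.} By \eqref{eq:split} and \eqref{eq:boot}, Lemma~\ref{lem:cone} applies with $C\sqrt\varepsilon$ in place of $\varepsilon$. Let $x=r\theta$ and $x'=r'\theta'$ be trajectories in $\supp\rho_t$ with $|x-x'|\le\eta$. For $z$ on the segment $[x,x']$,
\[
 |(x-x')\cdot z|\le\tfrac12|r^2-r'^2|+|x-x'|^2\le C\bigl(\sqrt\varepsilon\,|x-x'|+\delta e^{-\lambda_*t/3}\bigr).
\]
Let $\bar s(x,x')$ be the average of $s_t$ on this segment. Integrating \eqref{eq:split} along the segment gives
\begin{equation}
\label{eq:pair}
 \frac12\frac d{dt}|x-x'|^2\ge\bigl((\beta-1)\bar s(x,x')-C_2\varepsilon\bigr)|x-x'|^2-C_2\delta^2e^{-2\lambda_*t/3}.
\end{equation}
The last term is absent for two particles of one layer.

\emph{Small scales.} Put $\omega(t)=\sqrt\delta\,e^{-C_3\varepsilon t}$, where $C_3=C_2(d-1)/(d+\beta-3)\ge C_2$. We may assume that $C_3\varepsilon\le\lambda_*/3$ and $2\sqrt\delta<\eta$. By \eqref{eq:pair}, two particles of one layer satisfy
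\[
 |x-x'|(t)\ge e^{-C_2\varepsilon t}\min\bigl(\eta,|x-x'|(0)\bigr).
\]
If they lie in a ball of radius $r\le\omega(t)$, their initial distance was at most $2re^{C_2\varepsilon t}$. Such a ball therefore has mass at most $CM(re^{C_2\varepsilon t})^{d-1}$. Summing over dyadic radii gives, for small $\delta$,
\begin{equation}
\label{eq:small}
 \int_{|x-x'|\le\omega(t)}|x-x'|^{\beta-2}\,d\rho_t(x')\le CM\delta^{(d+\beta-3)/2}\le\varepsilon .
\end{equation}

\emph{The Riccati inequality.} Fix a trajectory $x(t)\in\supp\rho_t$ and put $L(x')=(|x-x'|^2+\omega^2)^{1/2}$. Define
\[
 S=\int\bigl(L^{\beta-2}-(\eta/2)^{\beta-2}\bigr)_+d\rho_t,\qquad
 S_1=\int_{Y}L^{\beta-2}d\rho_t,\qquad Y=\{L<\eta/2,\ |x-x'|>\omega\}.
\]
By \eqref{eq:small}, $S\le\int_{L<\eta/2}L^{\beta-2}d\rho_t\le S_1+\varepsilon$. Since $\delta^2e^{-2\lambda_*t/3}\le\varepsilon\omega^2$, inequality \eqref{eq:pair} gives
\[
 \dot L/L\ge-C\varepsilon+\tfrac12(\beta-1)\,\bar s(x,x')\,\mathbf 1_Y(x')\qquad\text{whenever }L<\eta/2 .
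\]
If $x',x''\in Y$ and $L(x'')\ge L(x')$, every $z\in[x,x']$ satisfies $|z-x''|\le2L(x'')<\eta$. Hence
\[
 \bar s(x,x')\ge c\int_{Y\cap\{L\ge L(x')\}}L^{\beta-2}\,d\rho_t .
\]
Multiply by $L(x')^{\beta-2}$ and integrate over $x'\in Y$. By symmetry, the double integral is at least $S_1^2/2$. The function $S$ is locally Lipschitz in time, and we obtain
\[
 \dot S\le C\varepsilon(S_1+\varepsilon)-cS_1^2\qquad\text{for almost every }t .
\]
The right-hand side is negative when $S$ exceeds a fixed multiple of $\varepsilon$. Since $S(0)\le CM\eta^{d+\beta-3}\le C\varepsilon$, it follows that $S\le C\varepsilon$ on $[0,T)$.

\emph{Conclusion.} Given $z\in\R^d$, let $x$ be a nearest point of $\supp\rho_t$. Then $|x-x'|\le2|z-x'|$ for all $x'\in\supp\rho_t$. With \eqref{eq:small}, this gives
\[
 s_t(z)\le C\int_{|x-x'|\le4\eta}|x-x'|^{\beta-2}d\rho_t(x')\le C\bigl(\varepsilon+S+\eta^{\beta-2}\rho_*(B_{5\eta}(x))\bigr)\le C\varepsilon .\qedhere
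\]
\end{proof}

\subsection{Convergence of the flow}

\begin{theorem}[Asymptotic stability]
\label{thm:main}
Let Assumption~\ref{ass} hold, and let $\rho_*$ be a linearly stable shell state.
\begin{enumerate}[label=(\arabic*),leftmargin=2em]
\item If $W$ is regular, there is $\delta>0$ such that the flow from every $\delta$-layered measure $\rho_0$ satisfies
\[
 \lim_{t\to\infty}W_\infty(\rho_t,\rho_*)=0 .
\]
In particular, this holds for every absolutely continuous $\rho_0$ with $W_\infty(\rho_0,\rho_*)\le\delta$. If $\Ent(\rho_0)<\infty$, then
\begin{equation}
\label{eq:rate}
 \int_0^\infty\Ecal(\rho_t)\,dt\le C\bigl(\Ent(\rho_0)+\Ecal(\rho_0)+\delta^2\bigr),\qquad0\le\Ecal(\rho_t)=o(1/t).
\end{equation}
\item If $W$ is singular, then for every $M\ge1$ there is $\delta>0$ such that the flow from every $\delta$-layered measure with angular densities at most $M$ is global, converges to $\rho_*$ in $W_\infty$, and satisfies \eqref{eq:rate}.
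\end{enumerate}
\end{theorem}

\begin{proof}
We show that a positive energy gap forces the layers to expand in the angular directions, on average over the particles. The area of the sphere limits this expansion.

By Proposition~\ref{prop:confine}, we may take $\sup_tD(\rho_t)$ and the width of the invariant tube as small as we wish. By Lemma~\ref{lem:trace}(2), condition \eqref{eq:hyperbolic} then holds for all $t$, with $\varepsilon$ as small as we wish.

\emph{Jacobians and slopes.} Fix a layer $y$, and let $\Theta_t(\theta)$ be the angular coordinate of $\Phi_t(r_y(\theta)\theta)$. The map $\Phi_t$ is a $C^1$ diffeomorphism, and the layer satisfies \eqref{eq:cone} without the last term. Thus $\Theta_t$ is injective with invertible differential, and so it is a diffeomorphism of $\Sph$. The layer remains a graph over $\Sph$, with a slope $p$ satisfying $|p|\le C_1\varepsilon$. The Jacobian $J_t(y,\theta)$ of $\Theta_t$ satisfies
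\begin{equation}
\label{eq:area}
 J_0=1,\qquad\int J_t\,d\sigma=1 .
\end{equation}
A tangent vector of the layer has an angular part $\xi$ and a radial part $p\cdot\xi$. The linearized flow gives, with covariant time derivatives,
\begin{equation}
\label{eq:linearized}
 \dot\xi=\mathsf L\xi,\qquad\dot p=(\partial_ra)\,p+\nabla_\theta a-\mathsf L^\top p,\qquad\mathsf L:=\nabla_\theta b+\partial_rb\otimes p .
\end{equation}
Put $Z=|\nabla\Omega U_t|+|g_t|$. The field $\nabla_\theta U_t$ is the combination of the rotation fields with coefficients $\Omega U_t$. Hence $|\nabla_\theta a|+|b|+|\partial_rb|+|\nabla_\theta b|\le CZ$, and along trajectories
\begin{equation}
\label{eq:odes}
 \frac d{dt}\log J=\operatorname{tr}\mathsf L\ge-r^{-2}\Delta_\theta U_t-CZ|p|,\qquad\frac d{dt}|p|^2\le-\lambda_*|p|^2+CZ^2 .
\end{equation}

\emph{The averaged inequality.} Summing over the spheres of positive radius, define
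\[
 \Jcal(t)=\sum_jw_jR_j^2\iint f_j\log J_t\,d\nu_j\,d\sigma,\qquad\Pcal(t)=\sum_jw_j\iint f_j\,|p|^2\,d\nu_j\,d\sigma .
\]
We have $|\Delta_\theta U_t|\le C|x|Z$. Near a sphere of positive radius, $|R_j^2/r^2-1|\le C|h|$; near an atom at the origin, $|x|=|h|$. Thus \eqref{eq:odes}, Young's inequality, and \eqref{eq:casimir} give
\[
 \frac d{dt}(\Jcal-\Pcal)\ge-\int\Delta_\theta U_t\,d\rho_t-C\bigl(\|h\|_{\rho_t}^2+\|Z\|_{\rho_t}^2\bigr)\ge\Ncal(\rho_t)-C_4\bigl(\Rcal(\rho_t)+\|g_t\|_{\rho_t}^2\bigr).
\]
The constant $C_4$ does not depend on the size of the neighborhood. We may therefore apply \eqref{eq:absorb} with parameter $1/(2C_4)$, and then \eqref{eq:coercive}, to get
\[
 \frac d{dt}(\Jcal-\Pcal)\ge c\,\Ecal(\rho_t)-C\|g_t\|_{\rho_t}^2 .
\]
Integrate in time and use \eqref{eq:flow}, $\Ecal\ge0$, and $\Pcal(0)\le\delta^2$:
\begin{equation}
\label{eq:integrated}
 c\int_0^T\Ecal(\rho_t)\,dt\le\Jcal(T)+\delta^2+C\,\Ecal(\rho_0).
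\end{equation}

\emph{The bound on the expansion.} By \eqref{eq:area} and Markov's inequality, the set $\{\log J_T>\sqrt T\}$ has $\nu_j\otimes\sigma$-measure at most $e^{-\sqrt T}$. The integral of $f_j$ over this set tends to zero. Since $|\log J_T|\le CT$, it follows that $\Jcal(T)\le o(T)$. The gap $\Ecal(\rho_t)$ is nonincreasing, so \eqref{eq:integrated} implies $\Ecal(\rho_t)\to0$. Lemma~\ref{lem:trap} gives convergence in $W_\infty$.

If $\Ent(\rho_0)<\infty$, as is the case in (2), Jensen's inequality and \eqref{eq:area} give $\iint f_j\log(J_T/f_j)\le0$. Hence $\Jcal(T)\le C\Ent(\rho_0)$, which proves the integral bound. Finally, $t\,\Ecal(\rho_t)\le2\int_{t/2}^t\Ecal(\rho_u)\,du\to0$.
\end{proof}

\subsection{Sharpness of the rate}

For a smooth kernel, a gap in the initial shell is enough to prevent a faster power law.

\begin{proposition}[Optimality of the exponent]
\label{prop:sharp}
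In Theorem~\ref{thm:main}(1), let $W\in C^\infty$. Suppose that $\rho_0$ is absolutely continuous with respect to $\rho_*$ and vanishes on a nonempty open subset of a sphere $R_j>0$. Then $\limsup_{t\to\infty}t^{1+\gamma}\Ecal(\rho_t)=\infty$ for every $\gamma>0$.
\end{proposition}

\begin{proof}
Suppose that $\Ecal(\rho_t)\le Ct^{-1-\gamma}$ for $t\ge1$; constants may now depend on the solution. By \eqref{eq:flow} and the Cauchy--Schwarz inequality,
\begin{equation}
\label{eq:dyadic}
 \int_T^{2T}\|g_t\|_{\rho_t}\,dt\le CT^{-\gamma/2},\qquad\text{and hence}\qquad W_2(\rho_t,\rho_*)\le Ct^{-\gamma/2}.
\end{equation}
Since $K$ is smooth, $\widehat K$ has moments of all orders. Thus \eqref{eq:coercive} gives $\|U_t-U_*\|_{C^k}\le C_kt^{-(1+\gamma)/2}$ for every $k$.

Take the $j$th sphere as a single layer. By \eqref{eq:hdecay} and \eqref{eq:linearized}, $|h|+|p|\le Ct^{-(1+\gamma)/2}$ on all of it. Let $u_t(\theta)=(\Omega U_t)(R_j\theta)$, and let $\pi_t$ be the angular distribution of the mass on this layer. Then
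\[
 |\mathsf L|\le C\bigl(\|u_t\|_{C^1(\Sph)}+t^{-1-\gamma}\bigr),\qquad
 \|u_t\|_{L^2(\pi_t)}\le C\bigl(\|g_t\|_{\rho_t}+t^{-1-\gamma}\bigr).
\]
Put $\varrho=t^{-\gamma/(2d+2)}$. By \eqref{eq:dyadic}, $W_1(\pi_t,\sigma)=o(\varrho^d)$. For large $t$, every cap of radius $\varrho$ therefore has $\pi_t$-mass at least $c\varrho^{d-1}$, and contains a point where $|u_t|\le C\varrho^{-(d-1)/2}\|u_t\|_{L^2(\pi_t)}$.

If $\varrho$ is small and a set $X$ meets every such cap, then
\[
 \|u\|_{C^1}\le C_k\bigl(\varrho^{-1}\sup\nolimits_X|u|+\varrho^{k-1}\|u\|_{C^k}\bigr).
\]
This standard sampling inequality follows from Taylor's formula on coordinate balls of radius $C_k\varrho$, because a sufficiently fine net of a ball controls the norm of every polynomial of degree less than $k$. For large $k$ we obtain
\[
 \sup|\mathsf L|\le Ct^{\gamma/4}\bigl(\|g_t\|_{\rho_t}+t^{-1-\gamma}\bigr)+Ct^{-2}.
\]
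By \eqref{eq:dyadic}, the right-hand side is integrable, so the maps $\Theta_t$ are bi-Lipschitz uniformly in $t$. The image of the initial gap always contains a cap of fixed radius with no mass. This contradicts $\pi_t\to\sigma$.
\end{proof}

\subsection{Gradient steps and empirical measures}

In this subsection $W$ is regular. We use the pushforward update of \cite{WGDS} with a gradient step.

\begin{corollary}[Gradient descent]
\label{cor:steps}
Fix $0<\gamma\le\frac12(\|\nabla^2V\|_\infty+\|\nabla^2W\|_\infty)^{-1}$, and let $\rho_{k+1}=(\id-\gamma g_{\rho_k})_\#\rho_k$. There is $\delta>0$ such that $W_\infty(\rho_k,\rho_*)\to0$ for every $\delta$-layered $\rho_0$. If $\Ent(\rho_0)<\infty$, then $\Ecal(\rho_k)=o(1/k)$.
\end{corollary}

\begin{proof}
Constants may depend on $\gamma$. The second derivative of $t\mapsto\Fcal((\id+tv)_\#\rho)$ is at most $(\|\nabla^2V\|_\infty+\|\nabla^2W\|_\infty)\|v\|_\rho^2$ \cite[Section~3.1]{WGDS}. Each step therefore lowers the energy by at least $\frac\gamma2\|g_{\rho_k}\|_{\rho_k}^2$.

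On $\Tcal_\tau$, a step gives $|h^+|\le(1-\gamma\lambda_*/2)|h|+\gamma\sup_{\Tcal_\tau}|g_{\rho_k}-\nabla U_*|$. For small $\delta$, the argument of Lemma~\ref{lem:trap} now applies inductively: a step preserves $\Tcal_\tau$ and moves each particle by at most $C\tau$, so \eqref{eq:coercive} holds at $\rho_{k+1}$ and gives $W_\infty(\rho_{k+1},\rho_*)\le2\tau$.

The step sends $r\theta$ to $(r+\gamma a)(\theta+\gamma\tilde b)$, where $\tilde b=b/(1+\gamma a/r)$. Along a layer, the covariant derivative of $\tilde b$ is $\nabla_\theta b+O(Z^2+Z|p|)$, and $|\theta+\gamma\tilde b|=1+O(Z^2)$. The angular map is thus $C^1$-close to the identity, and
\[
 \log J^+-\log J=-\gamma r^{-2}\Delta_\theta U_{\rho_k}+O(Z^2+Z|p|),\qquad|p^+|\le(1-\gamma\lambda_*/2)|p|+CZ .
\]
Since $Z$ is uniformly small, the slopes stay small and \eqref{eq:area} holds. These estimates replace \eqref{eq:odes}. Summing over $k$ gives \eqref{eq:integrated} with a sum in place of the integral, and the last step of the proof of Theorem~\ref{thm:main} is unchanged.
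\end{proof}

\begin{corollary}[Particle approximation uniformly in time]
\label{cor:particles}
Let $\rho_0$ be as in Theorem~\ref{thm:main}(1). Let the empirical measures $\rho_0^N$ satisfy $W_\infty(\rho_0^N,\rho_*)\le\delta$ and $W_2(\rho_0^N,\rho_0)\to0$. Then $\sup_{t\ge0}W_2(\rho_t^N,\rho_t)\to0$. The same holds for the iteration of Corollary~\ref{cor:steps}.
\end{corollary}

\begin{proof}
Coupling the trajectories gives $W_2(\rho_t^N,\rho_t)\le e^{Ct}W_2(\rho_0^N,\rho_0)$, as in \cite{Dobrushin}. This settles every bounded interval $[0,T]$. For $t\ge T$, we have $\Ecal(\rho_t^N)\le\Ecal(\rho_T^N)$, and the right-hand side tends to $\Ecal(\rho_T)$, which is small for large $T$. Proposition~\ref{prop:confine} requires no layers for regular kernels, so \eqref{eq:coercive} applies to $\rho_t^N$. Both measures are therefore weakly close to $\rho_*$, uniformly in $t\ge T$, and they lie in a fixed ball. The argument for gradient steps is identical.
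\end{proof}

\section{Examples}
\label{sec:examples}

\subsection{Power-law kernels}

\begin{corollary}[Power-law rings and shells]
\label{cor:power}
Let $V=0$ and $W=|x|^\alpha/\alpha-|x|^\beta/\beta$ with $1<\beta<\alpha$, and let $\sigma_R$, $R>0$, be the stationary shell. Theorem~\ref{thm:main} applies to $\sigma_R$ in each of the following cases:
\begin{enumerate}[label=(\alph*),leftmargin=2em]
\item $d=2$ and $\sigma_R$ is linearly stable;
\item $d\ge2$, $\beta\le2\le\alpha\le4$, $(\alpha,\beta)\ne(4,2)$, and $(\alpha+d-3)(\beta+d-3)>d-1$.
\end{enumerate}
Part (1) of the theorem applies if $\beta=2$, and part (2) if $\beta<2$.
\end{corollary}

The last inequality in (b) is automatic for $d\ge3$. In the plane, rings with $\beta\le1$ have the fattening instability \cite{BCLR}, so (a) covers all linearly stable power-law rings.

\begin{proof}
\emph{The kernel class.} Away from the origin, the Fourier transform of $|x|^q$ is a multiple of $|\xi|^{-d-q}$. The multiple is negative for $0<q<2$ and positive for $2<q<4$. After a smooth cutoff, Assumption~\ref{ass} therefore holds with $c_0=1$ if $\beta<2\le\alpha$, and with $c_0=0$ if $\beta=2<\alpha<4$.

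\emph{Condition (S1).} Put $\mathsf m_q=\int|x-y|^q\,d\sigma_R(y)$ for $|x|=R$. On the shell, the potential of $|x|^q/q$ has radial derivative $\mathsf m_q/(2R)$ and Laplacian $(q+d-2)\mathsf m_{q-2}$. Thus $R$ is determined by $\mathsf m_\alpha=\mathsf m_\beta$. The variable $|x-y|^2/(4R^2)$ has the beta distribution with both parameters $(d-1)/2$, so $\mathsf m_q/\mathsf m_{q-2}=4R^2(q+d-3)/(q+2d-4)$. It follows that
\begin{equation}
\label{eq:lambda}
 \lambda_*=\Delta U_*(R)=\frac{(\alpha-\beta)\,\mathsf m_\alpha}{4R^2}\Bigl(1-\frac{d-1}{(\alpha+d-3)(\beta+d-3)}\Bigr).
\end{equation}

\emph{Case (b).} Condition (S1) holds by \eqref{eq:lambda}. If $\int v\,d\sigma_R=0$, then $\dv(v\sigma_R)$ has vanishing moments of orders zero and one. On such distributions, the forms of $-|x|^\beta$ and $|x|^\alpha$ are nonnegative. They are positive definite when $\beta<2$ and when $2<\alpha<4$, respectively. This is the Fourier representation used in \cite{Lopes,DLM}, and it gives (S2).

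\emph{Case (a).} By \eqref{eq:lambda}, $(\alpha-1)(\beta-1)>1$, so $\alpha>2$. It remains to exclude $\beta>2$, and $\beta=2$ with $\alpha\ge4$. Testing (S2) with a tangential field of angular frequency $\ell\ge2$ shows that the $\ell$th Fourier coefficient of $W$ on the ring is positive. This coefficient is $\mathsf m_\alpha(k_\ell(\alpha)-k_\ell(\beta))$, where
\[
 k_\ell(q)=-\frac12\,\frac{\prod_{i=1}^{\ell-1}(i-q/2)}{\prod_{i=1}^{\ell}(i+q/2)},\qquad
 k_2(q)=\frac{q-2}{(q+2)(q+4)},\qquad k_3(q)=-\frac{q-4}{q+6}\,k_2(q).
\]
If $\beta=2$ and $\alpha\ge4$, the coefficient for $\ell=3$ is nonpositive. If $2<\beta<4$, then $k_\ell(\beta)\ge c\ell^{-1-\beta}$ and $k_\ell(\alpha)=O(\ell^{-1-\alpha})$, so the coefficient is negative for large $\ell$. If $\beta\ge4$, then $k_2(\alpha)>k_2(\beta)$ forces $k_3(\alpha)<k_3(\beta)$. Each case contradicts (S2).
\end{proof}

\subsection{The Gaussian core model in a harmonic trap}

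In the reduced units of \cite{WGDS}, $W(x)=e^{-|x|^2}$ and $V(x)=\kappa|x|^2/2$ with $\kappa>0$.

\begin{corollary}[Gaussian rings]
\label{cor:gauss}
For this model, every radial stationary measure is a shell state, and it is linearly stable whenever (S1) holds. If $d=2$ and $0.3\le\kappa<2$, there is a unique stationary ring $\sigma_R$ with $R>0$, and it is linearly stable. Theorem~\ref{thm:main}(1), Proposition~\ref{prop:sharp}, and Corollaries~\ref{cor:steps} and~\ref{cor:particles} apply to these stable states.
\end{corollary}

\begin{proof}
For radial $\rho$, the profile of $U_\rho$ is analytic and has positive derivative for large $r$, so it has finitely many critical radii. Since $\widehat W>0$, condition (S1) implies (S2).

For a planar ring, put $z=2R^2$ and let $I_\ell$ denote the modified Bessel functions at $z$. The stationarity condition and the radial curvature are
\[
 \kappa=2e^{-z}(I_0-I_1),\qquad\lambda_*=4e^{-z}\bigl(zI_0-(z+1)I_1\bigr).
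\]
The first expression is the average of $2(1-\cos\phi)e^{-z(1-\cos\phi)}$ over $\phi$. It decreases from $2$ to $0$ and equals $0.296\ldots$ at $z=3/2$. Thus $z$ is unique and $z<3/2$. The recurrence $zI_{\ell-1}=2\ell I_\ell+zI_{\ell+1}$ gives
\[
 zI_0/I_1\ge2+\frac{z^2}{4+z^2/6}\ge2+\frac{8z^2}{35}>z+1\qquad(0<z\le3/2),
\]
so $\lambda_*>0$.
\end{proof}

The range includes the largest stiffness studied in \cite{WGDS}, $\kappa=0.32$. For that value, the best ring-and-atom state reported there has $3.5\%$ of its mass at the center. The ring without an atom is nevertheless an attractor, since no mass crosses between the tubes. The final mass fractions of a transport method can therefore depend on its initialization.

\section{Conclusions and future directions}
\label{sec:conclusion}

Positive curvature of the energy at a ring or shell forces nearby diffuse measures to converge, although the Hessian has no spectral gap. The energy gap decays like $o(1/t)$, and for smooth kernels no faster power holds in general. In the plane, the result applies throughout the linear stability region of the power-law model.

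Some cases are not covered. In dimensions $d\ge3$ there are linearly stable shells with $\beta\le1$, and the convexity used in Proposition~\ref{prop:confine} degenerates or fails for them. For singular kernels, our neighborhood depends on the bound on the angular density. The theorem is also local; we do not know whether a minimizing shell can attract every compactly supported density. Finally, we have analyzed gradient steps, and not the truncated conjugate-gradient steps of \cite{WGDS}. Whether a trust-region method can improve the exponent near a ring, with constants independent of the number of particles, remains open.

\appendix

\section{Existence of the flow}
\label{app:existence}

Let $\rho_0$ be admissible. Consider the continuous curves of maps $\Phi_t:\supp\rho_0\to\R^d$, $t\in[0,T]$, such that $\Phi_t-\id$ has supremum norm at most $1$ and Lipschitz constant at most $1/2$. They form a complete metric space under the supremum distance. The measures $\rho_t=(\Phi_t)_\#\rho_0$ are admissible with a common constant, so $\Lambda*\rho_t$ and $\nabla^2U_{\rho_t}$ are uniformly bounded. Moreover,
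\[
 |\nabla W(z)-\nabla W(z')|\le C\bigl(1+\Lambda(z)\bigr)|z-z'| .
\]
For small $T$, the map $\Phi\mapsto\id-\int_0^tg_{\rho_u}\circ\Phi_u\,du$ therefore preserves this space and is a contraction.

At the fixed point, $\nabla^2U_{\rho_t}(x)$ is jointly continuous, because the growth bound makes the singularity uniformly integrable. Thus $\Phi_t$ extends to a $C^1$ flow on $\R^d$, and the quantities in \eqref{eq:boot} are continuous in time. The energy identity follows by differentiating along trajectories. If $\nabla^2U_{\rho_t}$ is bounded on a bounded interval, then $\Phi_t$ is uniformly bi-Lipschitz there. The admissibility constant stays bounded, and the solution can be continued.

\section{Weak convergence and \(W_\infty\) on a sphere}

\begin{lemma}
\label{lem:winf}
If probability measures $\pi_k$ on $\Sph$ converge weakly to $\sigma$, then $W_\infty(\pi_k,\sigma)\to0$.
\end{lemma}

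\begin{proof}
Partition $\Sph$ into finitely many cells of diameter at most $\tau$, with positive measure and null boundary. Call two cells adjacent if their closures meet. Since $d\ge2$, the adjacency graph is connected and has a spanning tree. The differences between the $\pi_k$-masses and the $\sigma$-masses of the cells tend to zero. They are removed by a flow on the tree whose values also tend to zero. For large $k$, each cell sends less mass than it contains, so the flow can be realized by moving each particle at most to an adjacent cell. Hence $W_\infty(\pi_k,\sigma)\le2\tau$.
\end{proof}

\end{document}
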